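# Testing for dependence on an estimated tree: The detection boundary for average linkage

Claude

*Autonomous unpublished manuscript*

**Tests for association between a response and a tree treat the tree as given, although it is usually computed from noisy similarities. Here, we determine how much power this first step costs when the tree is built by average linkage. Our model has $n$ samples in two latent classes, similarities with signal $\lambda\le1$ and independent standard Gaussian noise, and a binary response with class effect $\delta$. We consider all tests that see the responses and the topology of the tree. If $\lambda(\log n)^{3/2}\to c>0$ as $n\to\infty$, the smallest detectable effect is $n^{-\kappa(c)+o(1)}$ for an explicit function $\kappa$. It equals $1/4$ up to $c=3\log2/(2\sqrt2-1)\approx1.137$ and then increases toward $1/2$. A spectral split of the same similarities attains the optimal exponent $1/2$ as soon as $\lambda\sqrt n\to\infty$. The transition occurs while all large clades are still almost even mixtures of the two classes.**

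hierarchical clustering | hypothesis testing | tree structures | phase transition

A standard analysis in genomics has two steps. The samples are arranged in a dendrogram, often by average linkage (1, 2), and a response is then tested against the resulting clades. Behr et al. (3) put the second step on a rigorous footing with treeSeg, which controls false positives over all levels of a fixed tree. They point out that the input tree is typically a noisy version of the structure of interest and argue that small noise is harmless. How small the noise must be, and what is lost otherwise, was left open.

Noise in the tree does not affect the level of such a test, provided that the responses are independent of the similarities under the null hypothesis. It affects the power. Information that the clustering algorithm discards is unavailable to every test applied afterward.

Earlier theory for hierarchical clustering under noise concerns recovery of the latent groups. For noisy similarity matrices, there are recovery guarantees for spectral splitting (4), for linkage methods (5), and for linkage after a spectral projection (6). Related results hold for high-dimensional features (7, 8). Testing needs much less than recovery, because a large clade with a vanishing excess of one class can still carry a highly significant association. One must therefore understand the dendrogram when nearly half of its first merges join the wrong classes.

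Here, we analyze average linkage in this regime for a two-class Gaussian model. We obtain matching upper and lower bounds on the exponent of the detection boundary for tests based on the tree topology. To our knowledge, no such boundary was previously known for this algorithm.

> **Significance**
>
> Many studies cluster their samples and then ask whether an outcome differs between branches of the dendrogram. We compute, in a two-class model with independent Gaussian noise and for large samples, how strong an effect must be for any test based on the branching pattern to find it. When similarities are weak, average linkage leaves the analyst with roughly the power of $\sqrt n$ correctly classified samples out of $n$, even where almost all $n$ could have been classified from the same data. This loss starts to shrink at a sharp, explicit threshold.

## Results

Let $s_i=\pm1$ be the class of sample $i$. The similarity of samples $i$ and $j$ is $\lambda s_is_j$ plus standard Gaussian noise, and the response $Y_i=\pm1$ has mean $\delta s_i$. Suppose that $\lambda(\log n)^{3/2}\to c$, and put

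$$\kappa(c)=\max\Big\{\frac14,\ \frac12\Big(1-\frac{c_0}{c}\Big)_+^{2/3}\Big\},\qquad c_0=\frac{3\log2}{2\sqrt2},\qquad c_1=\frac{3\log2}{2\sqrt2-1}.\tag{1}$$

Here $\kappa(0)=1/4$ and $\kappa(\infty)=1/2$. No test based on the tree topology detects effects polynomially smaller than $n^{-\kappa(c)}$. For $c>0$, one simple test detects all effects polynomially larger. The exponent is $1/4$ for $c\le c_1$, about $0.37$ at $c=2$, and about $0.45$ at $c=5$.

**Origin of the Threshold.** We first describe the mechanism informally. Averages over small clusters fluctuate most, so small clusters merge first. Average linkage therefore works in rounds. It pairs nearly all singletons, then nearly all pairs, and so on.

Call $x_A=|A|^{-1/2}\sum_{i\in A}s_i$ the score of a cluster $A$. Among $N$ clusters of equal size, a merge requires noise of about $\sqrt{2\log N}$ standard deviations. The signal thus favors a pair with scores $x,y$ by a factor of about $\exp(\lambda xy\sqrt{2\log N})$. In one round, the mean squared score changes by

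$$v\ \longmapsto\ v+\lambda\sqrt{2\log N}\,v^2 .$$

When the clusters have size $n^\gamma$, it has reached

$$v(\gamma)=\Big[1-\frac{c}{c_0}\big\{1-(1-\gamma)^{3/2}\big\}\Big]^{-1}.\tag{2}$$

If this expression blows up at some $\gamma$, clusters of size about $n^\gamma$ begin to sort by the sign of their score. They assemble into a large clade with score $n^{(1-\gamma)/2+o(1)}$. Comparing sister leaves already detects effects of order $n^{-1/4+o(1)}$. The large clade does better when $\gamma<1/2$, which is the condition $c>c_1$.

**Significant Clades Need Not Be Subgroups.** For $c_1<c<\infty$, the large clade has a polynomially large score, yet its class proportions tend to one half. A test that flags it has found a true association, but the clade is far from either latent class.

## Discussion

In this model, the choice of tree can change the power by a polynomial factor. For $n^{-1/2}\ll\lambda\le c_1(\log n)^{-3/2}$, every test on the average-linkage topology needs $\delta\ge n^{-1/4-o(1)}$. This includes treeSeg, with any leaf ordering chosen from the topology or at random. A tree whose root split follows the leading eigenvector needs only $\delta\ge n^{-1/2+o(1)}$.

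Our results have limits. They are asymptotic, and the logarithmic scale suggests slow convergence, so the constants should not be used as finite-sample cutoffs. The lower bound allows a test to use the heights of the last $\sqrt n$ merges, but not those of earlier merges. The results transfer to feature vectors only in very high dimension (Corollary). Moderate dimension and other linkage rules remain open.

## Methods

**Model Assumptions.** All limits are taken as $n\to\infty$, and "whp" means with probability tending to one.

**Model 1.** Let $s_1,\dots,s_n$ be independent uniform signs, and let

$$W_{ij}=W_{ji}=\lambda s_is_j+Z_{ij},\qquad i<j,$$

where the $Z_{ij}$ are standard Gaussian and independent of each other and of $s$. Given $(s,W)$, the responses $Y_i\in\{-1,1\}$ are independent with means $\delta s_i$, where $0\le\delta\le1$. Assume $0\le\lambda\le1$ and $\lambda(\log n)^{3/2}\to c\in[0,\infty]$.

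Average linkage starts from singletons. It repeatedly merges the two clusters $A,B$ with the largest average similarity $W(A,B)$, which is the *height* of the merge. Heights decrease as the algorithm proceeds. Let $T$ be the resulting leaf-labeled tree, together with the heights of its last $\lfloor\sqrt n\rfloor$ merges. A *tree test* is any possibly randomized test of $\delta=0$ based on $(T,Y)$. Its *risk* is the sum of its two error probabilities.

**Detection Boundary.** A cherry is a pair of sister leaves. Consider the test that rejects when

$$\max_{\text{clades }A}\ |A|^{-1/2}\Big|\sum_{i\in A}Y_i\Big|>2\sqrt{\log n}\qquad\text{or}\qquad\sum_{\text{cherries }\{i,j\}}Y_iY_j>\sqrt{n\log n}.\tag{3}$$

Write $\kappa=\kappa(c)$ as in Eq. **1**, and let $\gamma_*=1-2\kappa$.

**Theorem 1.** *Assume Model 1 and fix $\varepsilon>0$.*

1. *If $\delta\le n^{-\kappa-\varepsilon}$, every tree test has risk at least $1-o(1)$.*
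2. *If $c>0$ and $\delta\ge n^{-\kappa+\varepsilon}$, the risk of the test in Eq.* **3** *tends to zero.*

Theorem 1 rests on two results about the dendrogram itself. The first describes its lower levels and includes the case of pure noise. A clade is *perfect* if all its leaves have the same depth.

**Theorem 2.** *Assume Model 1 with $c<\infty$, and fix $0<\gamma<\gamma_*$. Then whp there are disjoint perfect clades of size $2^{\lfloor\gamma\log_2n\rfloor}$ that cover all but $o(n)$ leaves and have mean squared score $v(\gamma)+o(1)$, with $v$ as in Eq.* **2**.

The second describes what happens after Eq. **2** blows up.

**Theorem 3.** *Assume Model 1 and fix $\varepsilon>0$. Whp every clade has $|x_A|\le n^{\kappa+\varepsilon}$. If $c>c_1$, then whp some clade has $|A|\ge n^{1-\varepsilon}$ and $|x_A|\ge n^{\kappa-\varepsilon}$.*

For comparison, give $W$ and $Z$ zero diagonals. Whp the operator norm satisfies $\|Z\|\le3\sqrt n$. If $\lambda\sqrt n\to\infty$, the Davis–Kahan theorem (9) puts the leading unit eigenvector of $W$ within $o(1)$ of $\pm s/\sqrt n$. Splitting by its signs gives clades with scores of order $\sqrt n$. On any tree with this root split, Eq. **3** detects $\delta\ge n^{-1/2+\varepsilon}$.

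**Corollary.** *Theorems 1 to 3 also hold for $W_{ij}=\langle X_i,X_j\rangle/\sqrt{d-1}$, where the $X_i\sim N(s_i\mathbf m,I_d)$ are independent given $s$, $\|\mathbf m\|^2=\lambda\sqrt{d-1}$, and $d/n^4\to\infty$.*

All proofs are in *SI Appendix*. Three of their ingredients come from earlier work. Gao et al. (10) describe a clustering history by inequalities on pairs of coexisting clusters. Following a greedy algorithm through its drifts is Wormald's method (11). The lower bound uses the chi-square method for mixtures (12).

## SI Appendix

### 1. The conditional law of the similarities

Put $L=\log n$ and $\zeta=\sqrt L$. Let $\phi$ and $\Phi$ be the standard Gaussian density and distribution function. In sections 1 to 5 we condition on $s$ and assume $|\sum_is_i|\le L\sqrt n$, which holds whp. Write $S_A=\sum_{i\in A}s_i$ and $b_A=S_A/|A|$, and define

$$Z(A,B)=\frac{\sum_{i\in A,\,j\in B}Z_{ij}}{\sqrt{|A||B|}},\qquad g_{AB}(\tau)=\tau\sqrt{|A||B|}-\lambda x_Ax_B,\qquad g_A(\tau)=\tau|A|-\lambda x_A^2 .$$

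Thus $W(A,B)\le\tau$ if and only if $Z(A,B)\le g_{AB}(\tau)$. The *gap* of a merge is $g_{AB}$ evaluated at its height.

We run the algorithm by decreasing $\tau$ continuously. For present clusters $A,B$, consider the earlier pairs $A'\subseteq A$, $B'\subseteq B$ that were present together. Let $\mathcal E_{AB}$ be the event that each such $W(A',B')$ is at most the height at which the first of $A',B'$ merged. Treating these heights as fixed numbers, put $q_{AB}(z)=\mathbf P(\mathcal E_{AB}\mid Z(A,B)=z)$ under the original Gaussian law.

**Lemma 1.** *Given the history down to $\tau$, the variables $Z(A,B)$ for different present pairs are independent. The density of $Z(A,B)$ at $z\le g_{AB}(\tau)$ is at least $\phi(z)q_{AB}(z)$. The function $q_{AB}$ is nonincreasing. Per unit decrease of $g=g_{AB}(\tau)$, the pair merges with intensity between $q_{AB}(g)\phi(g)/\Phi(g)$ and $\phi(g)/\Phi(g)$.*

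*Proof.* The history imposes one equation for each merge and one inequality for each other pair that was present together. Each condition involves entries inside one present cluster or inside one block $A\times B$. The blocks therefore remain independent, and $Z(A,B)$ has density proportional to $\phi q_{AB}$ on $(-\infty,g]$. Under the original law, a block is its average plus an independent residual. Raising the average can only violate $\mathcal E_{AB}$, so $q_{AB}$ is nonincreasing. The normalizing constant thus lies between $q_{AB}(g)\Phi(g)$ and $\Phi(g)$. ∎

Integrating the intensity gives, for any present pair and $z\ge0$,

$$\mathbf P(\text{the pair merges with gap}\ge z\mid\text{history})\le-\log\Phi(z)\le e^{-z^2/2}.\tag{S1}$$

At most $n^2$ pairs are ever present together. Hence whp **every merge has gap at most $3\zeta$**.

### 2. Rounds and regular clusters

Fix $0<a\le0.001$ and $0<\eta\le a/100$. We consider levels $j$ with $m=2^j\le n^{1/2-4a}$ and write $N=n/m$. *Round $j$* consists of the heights $u/m$ with $\zeta\le u<2\zeta$. Round 0 also includes all larger heights. A cluster is *hot* if

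$$|x_A|>x_*:=\min\{\eta L,\ (\eta\zeta/(2\lambda))^{1/2}\}.$$

Singletons are *regular* of level 0. A *pairing* is a merge of two regular level-$j$ clusters, neither of them hot, at a height $u/m$ with $\zeta\le u\le1.75\zeta$. Its result is regular of level $j+1$. Regular clusters are perfect and have $|x_A|\le\sqrt2x_*$. Any two of them therefore satisfy $\lambda|x_Ax_B|\le\eta\zeta$.

Let $\mathcal R_j$ be the set of regular level-$j$ clusters present at the start of round $j$. Let $h_j$ be the number of hot members and $v_j$ the mean squared score of all members. A pair in $\mathcal R_j$ is *bad* if $q_{AB}(1.8\zeta)<1-n^{-a}$.

**Lemma 2.** *Fix an integer $K\ge1$. Whp the following hold at all levels considered.*

*(a) Each member of $\mathcal R_j$ belongs to at most $n^{1/2-2a}$ bad pairs.*

*(b) For all $z\ge\zeta$ and all $\tau$ from the start of round $j$ onward, at most $n^{o(1)}e^{z^2/2}$ present clusters are unions of at most $K$ members of $\mathcal R_j$ and have $g_A(\tau)\le z$.*

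*Proof.* We use induction on $j$. Part (a) is trivial for $j=0$.

*Part (b) at lower levels implies (a).* Consider an inequality in $\mathcal E_{AB}$, written as $Z(A',B')\le g'$. The levels of $A'$ and $B'$ differ by at most one. Let $i<j$ be the lower level, and put $f=2^{-i}\sqrt{|A'||B'|}\in\{1,\sqrt2\}$. Then $g'\ge(f-\eta)\zeta$. Given $Z(A,B)=1.8\zeta$, the variable $Z(A',B')$ is Gaussian with variance at most one and mean $1.8\chi\zeta$, where $\chi=\sqrt{|A'||B'|}/m\le f/2$.

There are $O(1)$ inequalities with $\chi>\eta$. Each fails with probability at most $e^{-(0.09\zeta)^2/2}\le n^{-0.004}$.

Now let $\chi\le\eta$. If $B'$ has the higher level, the failure probability is at most $\exp\{-(\sqrt2-3\eta)^2\zeta^2/2\}\le n^{-1+5\eta}$. Otherwise it is at most $\exp\{-(u'-3\eta\zeta)^2/2\}$, where $u'/|B'|$ is the height at which $B'$ was paired. By (b), at most $n^{o(1)}e^{z^2/2}$ clusters $B'$ of a given level have $u'\le z$. Also $u'\le1.75\zeta$. Summing over all $B'$ in all $B$, and over the fewer than $2m$ choices of $A'$, gives at most $mn^{6\eta}$. Hence $A$ has at most $2mn^{a+6\eta}\le n^{1/2-2a}$ bad partners.

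*Part (a) implies (b).* It suffices to treat integers $z\le1.5\zeta$ and clusters that have the same number $k$ of members and scores of the same sign. Any two such present clusters satisfy

$$Z(A,B)\le g_{AB}\le\max(g_A,g_B)\le z .$$

Condition on the history at the start of round $j$, and fix two disjoint unions $A,B$ of $k$ members. Then $Z(A,B)$ is $1/k$ times a sum of $k^2$ independent variables, one for each pair of members. If none of these pairs is bad, Lemma 1 gives

$$\mathbf P(Z(A,B)>z)\ge p:=\{\phi(z/k+1)/2\}^{k^2}=n^{-o(1)}e^{-z^2/2}.$$

Let $r=\lceil8KL/p\rceil\ge\sqrt n$. By (a), among any $r$ disjoint unions, at least $r^2/4$ pairs obey this bound, and they are independent. The probability that some family of $r$ unions has all $Z(A,B)\le z$ is thus at most $n^{Kr}e^{-pr^2/4}\le n^{-Kr}$. ∎

During round $j$, the present members of $\mathcal R_j$ that are not hot are *free*. Free clusters and regular clusters of level $j+1$ are *active*, and all other present clusters are *stray*. An active cluster is *lost* if it takes part in a merge that is not a pairing. Let $\ell_j$ be the number lost in round $j$, and put

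$$D_j=\sum_{i\le j}\big(h_i+n^{1/2+2\eta}\big).$$

**Lemma 3.** *Whp, at all levels considered, at most $n^{1/2+o(1)}$ free clusters are left at the end of round $j$, and $\ell_j\le50D_j$.*

*Proof.* By Lemma 2(b), at most $n^{o(1)}e^{u^2/2}$ clusters are free at height $u/m$. This gives the first claim.

Next consider merges of two active clusters that are not pairings. If their levels are equal, the gap is at least $1.74\zeta$, so Eq. **S1** bounds the expected number by $\sqrt n$. If their levels differ, the total integrated intensity is at most

$$n^{1+o(1)}\int_\zeta^\infty e^{u^2/2}\,\phi(\sqrt2u-\eta\zeta)\,du\le n^{1/2+1.5\eta}.$$

Call the results of these merges, the leftover free clusters, and the hot members of the sets $\mathcal R_i$ *seeds*. By Markov's inequality, whp there are at most $D_j$ seeds through round $j$, for every $j$. Each stray cluster contains a seed.

Suppose that a stray $B$ with $|B|\ge36m$ merges with an active $A$. Since the gap is at most $3\zeta$, we have $\lambda b_Ab_B\ge\zeta/(2m)$. Also $|b_A|\le x_*/\sqrt m$. Hence every merge of a stray $B$ with an active $A$ satisfies

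$$|A\cup B|\le38m+2\lambda x_*\sqrt m\,|S_B|/\zeta .$$

The maximal clusters produced in this way in round $j$ are disjoint, and there are at most $D_j$ of them. They consist of regular clusters that were hot, left over, or lost in rounds $i\le j$. Those from round $i$ number at most $\ell_i+D_j$ and have $|S|\le2x_*2^{i/2}$. Each cluster lost in round $j$ has size at least $m$, so

$$\ell_j\le2D_j+38D_j+2\eta\sum_{i\le j}2^{(i-j)/2}(\ell_i+D_j).$$

Induction gives $\ell_j\le50D_j$. ∎

Below, we exclude the exceptional events of sections 1 and 2 without further mention. Counting leaves gives $|\mathcal R_j|=N-O(D_j)$ and $|\mathcal R_{j+1}|=N/2-O(D_j)$. A pairing of scores $x,y$ produces the score $(x+y)/\sqrt2$. Therefore, when $D_j=o(N)$,

$$v_{j+1}=v_j+\frac2N\sum_{\text{pairings}}xy+O(D_jL^2/N).\tag{S2}$$

**The law of a pairing.** Suppose that $r\ge\sqrt n$ clusters are free, with empirical score distribution $\mu$. Condition on the history, on the next merge being a pairing, and on its height $u/m$. Put

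$$\beta=\lambda u,\qquad\psi(\sigma)=e^{\sigma-\sigma^2/(2u^2)},\qquad\Pi(dx,dy)\propto\psi(\beta xy)\,\mu(dx)\mu(dy),$$

where $\Pi$ is a probability measure. Let $\rho$ be the density of its marginal with respect to $\mu$.

We have $\phi(u-\lambda xy)=\phi(u)\psi(\beta xy)$ and $n^{-2\eta}\le\psi(\beta xy)\le n^{2\eta}$. By Lemma 2(a), a cluster's bad partners, together with the cluster itself, carry a fraction $O(n^{-a})$ of its total weight. Lemma 1 now gives the following.

**(P)** The law of the two scores, in random order, is at most $(1+O(n^{-a}))\Pi$, and so is within $O(n^{-a})$ of $\Pi$ in total variation. A given free cluster with score $x$ takes part with probability $(1+O(n^{-a}))\,2\rho(x)/r$.

### 3. Before the blow-up

Let $M_j(t)$ be the average of $e^{tx_A}$ over $\mathcal R_j$.

**Lemma 4.** *Let $c<\infty$ and $2c\eta<1$. Fix $\theta\ge10^4$, a constant $\bar M$, and finitely many $t\in[-\theta,\theta]$. Suppose that $h_0=\dots=h_j=0$ and $M_j(\theta)+M_j(-\theta)\le\bar M$. Then, outside an event of probability $O(L^{-2})$,*

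$$v_{j+1}=v_j+\lambda\big(\sqrt{2\log N}+O(\eta\zeta)\big)v_j^2+o(1/L),\qquad M_{j+1}(t)\le M_j(t/\sqrt2)^2+o(1).$$

*The errors are uniform in $j$, and the constant in $O(\eta\zeta)$ is absolute.*

*Proof.* Write $\mu_k$ for the moments of the current distribution $\mu$. Initially $|\mu_1|\le n^{-a}$. This holds because $|\sum_is_i|\le L\sqrt n$ and the stray clusters have total $|S|$ of order at most $x_*\sqrt mD_j$. We follow the round until $r<r_*:=n^{1/2+a}$, or until one of the conditions

$$\int e^{0.9\theta|x|}d\mu\le L^3,\qquad|\mu_1|\le L^{-0.9}\tag{S3}$$

fails. Let $\xi$ be the sum of $2/r$ over the pairings so far. There are at most $r_*n^{-a/2}$ losses. Hence $r=(1+o(1))Ne^{-\xi}$ and $\xi\le L$.

Under Eq. **S3**, Jensen's inequality gives $\int e^{2|x|}d\mu\le L^{0.001}$. We also have $\beta=O(1/L)$ and $\beta|x|\le1$. On the relevant range, $0\le\psi(\sigma)-1-\sigma\le\sigma^2e^{|\sigma|}$. Consequently the normalizing constant of $\Pi$ is at least one, and

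$$\rho(x)=1+\beta\mu_1(x-\mu_1)+O\big((1+x^2)L^{-1.99}\big),\qquad\rho(x)\ge1-O\big((1+|x|)L^{-1.9}\big).\tag{S4}$$

*The first condition persists.* By (P) and the lower bound in Eq. **S4**,

$$\sum_{A\text{ free}}\exp\big\{\theta|x_A|+\xi-\xi L^{-1.8}(1+|x_A|)\big\}$$

is a nonnegative supermartingale. It starts below $\bar MN$ and is at least $(1-o(1))N\int e^{0.9\theta|x|}d\mu$. By the maximal inequality, the first condition in Eq. **S3** fails with probability $O(L^{-3})$.

*The second condition persists.* Let $f$ be bounded by a power of $L$ on $[-x_*,x_*]$. A pairing changes $\int f\,d\mu$ by $-\{f(x)+f(y)-2\int f\,d\mu\}/(r-2)$, and a loss changes it by $O(\|f\|_\infty/r)$. By (P) and the maximal form of Azuma's inequality, over every time interval the change in $\int f\,d\mu$ is

$$-\sum_{\text{pairings}}\frac2r\int f(\rho-1)\,d\mu+O(n^{-a/3}),\tag{S5}$$

except with probability $O(1/n)$. For $f(x)=x$, the integral equals $\beta\mu_1(\mu_2-\mu_1^2)+O(L^{-1.98})$. Its first term moves $\mu_1$ toward zero. Applying Eq. **S5** since the last sign change of $\mu_1$, or since the start, gives $|\mu_1|=O(L^{-0.98})$. Thus Eq. **S3** holds until $r<r_*$.

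*The mean square.* By Eq. **S4**, $|\rho(x)-1|=O((1+x^2)L^{-1.9})$. Eq. **S5** therefore gives $\mu_2=v_j+o(1)$ throughout. Expanding $\psi$ gives

$$\mathbf E_\Pi[xy]=\beta v_j^2+o(1/L).$$

By Lemma 2(b), Eq. **S1**, and Markov's inequality, all but $O(Nn^{-\eta})$ pairings have $|u-\sqrt{2\log N}|\le3\eta\zeta$. Fewer than $r_*$ pairings occur after we stop. Azuma's inequality and Eq. **S2** give the first assertion.

*The exponential moment.* Put $X=\log L$. Eq. **S5** and Gronwall's inequality show that $\int_{|x|\le X}e^{tx/\sqrt2}d\mu=M_j(t/\sqrt2)+o(1)$ throughout. On $|x|,|y|\le X$, the density of $\Pi$ with respect to $\mu\otimes\mu$ is $1+o(1)$. By Azuma's inequality, these pairings contribute at most $M_j(t/\sqrt2)^2+o(1)$ to $M_{j+1}(t)$. For the other pairings, Eq. **S3** and $\psi(\beta xy)\le e^{|x|}$ give

$$\mathbf E_\Pi\big[e^{\theta(|x|+|y|)/\sqrt2};\ \max(|x|,|y|)>X\big]\le2L^6e^{-0.1\theta X}\le L^{-3}.$$

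Once $r<r_*$, each remaining free pair merges during the round with probability at most $n^{-1/2+\eta}$, by Eq. **S1**. The expected sum of $e^{t(x+y)/\sqrt2}$ over those pairings is at most $n^{-1/2+\eta}(r_*L^3)^2\le Nn^{-a}$. By Markov's inequality, the last two groups contribute $O(1/L)$ to $M_{j+1}(t)$, except with probability $O(L^{-2})$. ∎

**Proof of Theorem 2.** Choose $a$ with $\gamma\le1/2-5a$, and let $\eta$ be small. Put $J=\lfloor\gamma\log_2n\rfloor$ and

$$\bar v=v(\gamma)+1,\qquad\theta=\max(10^4,2/\eta),\qquad\bar M=4e^{\bar v\theta^2/2}.$$

We show by induction that whp, for all $j\le J$, the hypotheses of Lemma 4 hold and $1/2\le v_j\le\bar v$.

If this holds below $j$, summing the first recursion gives

$$\frac1{v_j}=1-\lambda\sum_{i<j}\sqrt{2(L-i\log2)}+O(\eta)=\frac1{v(j/\log_2n)}+O(\eta).$$

The constant depends only on $c$. This proves the bounds on $v_j$ for small $\eta$.

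Next fix an integer $R$ and iterate the second recursion $R$ times. For $j\ge R$, Taylor's formula gives

$$M_j(\pm\theta)\le M_{j-R}(\pm\theta2^{-R/2})^{2^R}+o(1)\le\exp\{\bar v\theta^2/2+O(\bar M\theta^32^{-R/2})\}+o(1).$$

This is below $\bar M/2$ if $R$ is large. For $j<R$, iterate back to $M_0(t)=\cosh t+o(1)$ instead. Finally, $e^{\theta x_*}\ge n^2>\bar Mn$ forces $h_j=0$. The failure probabilities sum to $O(1/L)$, which completes the induction.

The clades in $\mathcal R_J$ cover $n-O(2^JD_J)=n-o(n)$ leaves. When $h_0=\dots=h_J=0$ for one value of $\eta$, the sets $\mathcal R_0,\dots,\mathcal R_J$ are the same for all larger values. Letting $\eta$ decrease to zero therefore shows that, for every admissible fixed $\eta$, whp

$$h_0=\dots=h_J=0,\qquad v_J=v(\gamma)+o(1).\tag{S6}$$

This proves the theorem. ∎

### 4. Through the blow-up

Near the blow-up, we no longer control the tails of the scores. The next inequality needs only a bound on their range.

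**Lemma 5.** *There is an absolute constant $c_2>0$ such that, for independent and identically distributed $x,y$ with $x^2\le0.1u^2$,*

$$\mathbf E[xy\,\psi(xy)]\ge c_2\min(1,\mathbf Ex^2)\,\mathbf E[x^2\psi(xy)].$$

*Proof.* Let $\sigma=xy$ and $F(\sigma)=\sigma(\psi(\sigma)-1)\ge0$. The left side is $G=(\mathbf Ex)^2+\mathbf EF$. We have $\psi(\sigma)\le e^\sigma$ always, and $\psi(\sigma)\ge e^{0.9\sigma}$ for $\sigma\ge0$.

Thus $F\ge0.9x^2y^2$ when $x,y\in(0,1]$, and $F\ge e^{0.9i^2}/2$ when $x,y\in(i,i+1]$ with $i\ge1$. The same holds on the negative axis. Since $\sum_i(i+1)^4e^{2(i+1)^2/3-0.9i^2}<\infty$, the Cauchy–Schwarz inequality over these cells gives

$$\mathbf E[x^2e^{x^2/3}]\le C\sqrt G,$$

where $C$ denotes an absolute constant. Hence $|\mathbf Ex|$, $\mathbf Ex^2$, $|\mathbf Ex^3|$, and $\mathbf E[x^4e^{x^2/4}]$ are all at most $C\sqrt G$.

If $\sigma\le1$ or $|y|\le|x|/4$, then $\psi(\sigma)\le1+\sigma+2\sigma^2e^{x^2/4}$. Otherwise $x^2\psi(\sigma)\le4\sigma\psi(\sigma)\le8F$. In both cases,

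$$x^2\psi(\sigma)\le x^2+x^3y+2x^4y^2e^{x^2/4}+8F .$$

Taking expectations gives $\mathbf E[x^2\psi]\le\mathbf Ex^2+CG$. Together with $(\mathbf Ex^2)^2\le CG$, this proves the lemma. ∎

**Lemma 6.** *Let $c>0$ and fix $\varepsilon'>0$. If $D_j\le Nn^{-\varepsilon'}$ and $v_j\ge1$, then, except with probability $O(1/n)$,*

$$v_{j+1}\ge v_j\{1+c_3\min(1,\lambda\zeta v_j)\},$$

*where $c_3>0$ is absolute.*

*Proof.* Let $Q$ be the current sum of squared scores of the free clusters. Put $\alpha=c_2\min(1,\lambda\zeta v_j/2)$. While $Q\ge Nv_j/2$, we have $\mu_2\ge v_j/2$. Apply (P) and Lemma 5 to the scores multiplied by $\sqrt\beta$. At each pairing with $r\ge\sqrt n$, the variable

$$xy-\alpha\,\mathbb 1\{Q\ge Nv_j/2\}\,(x^2+y^2)/2$$

has size $O(L^2)$ and conditional mean at least $-O(L^2n^{-a})$.

The hot, lost, and leftover clusters, together with the last $\sqrt n$ free clusters, have total squared score $O(D_jL^2)$. The pairings made while $Q\ge Nv_j/2$ therefore remove squared score at least $Nv_j/2-O(D_jL^2)$. Azuma's inequality gives $\sum xy\ge\alpha Nv_j/4-Nn^{-\varepsilon''}$ for some $\varepsilon''>0$. Since $\alpha$ is at least of order $1/L$, Eq. **S2** finishes the proof. ∎

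### 5. Proof of Theorem 3

For a level $J$, call the maximal regular clusters of level at most $J$ *atoms*. They partition the leaves. Atoms outside $\mathcal R_J$ are *old*. By Lemma 3, there are at most $51\sum_{i<J}D_i$ old atoms.

**The upper bound.** This is trivial for $c=\infty$. Otherwise take $\gamma<\gamma_*$ and $J=\lfloor\gamma\log_2n\rfloor$. By Eq. **S6**, whp

$$\text{there are at most }3n^{1-\gamma}\text{ atoms.}\tag{S7}$$

A clade inside an atom has $|x_A|\le L$. Every other clade is a union of atoms, so the Cauchy–Schwarz inequality gives $x_A^2\le3n^{1-\gamma}L^2$. Now take $\gamma$ close to $\gamma_*$.

**The large clade.** Let $c>c_1$, so that $\gamma_*<1/2$. We choose constants in the following order. First fix $a$ with $\gamma_*\le1/2-5a$, and then $\eta$. Since $c>0$, there is an $\eta_1>0$ with $\lambda x_*^2\ge4\eta_1\zeta$ for large $n$. Next take $K$ large in terms of $\eta_1$, and put $\Lambda=1020K$. Finally, take any $0<\varepsilon<a$ with $K\sqrt{2\varepsilon}\le\eta_1/2$.

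*Step 1: Many clusters become hot.* If $c=\infty$, put $j_0=0$. Otherwise put $j_0=\lfloor\gamma\log_2n\rfloor$ with $\gamma<\gamma_*$. If Lemma 6 applied in

$$w=\big\lceil C\{(\lambda\zeta v_{j_0})^{-1}+\log L\}\big\rceil$$

consecutive rounds from $j_0$, with $C$ large, then $v_j$ would exceed its maximum possible value $2x_*^2$. For $c=\infty$, we have $w=o(L)$. For $c<\infty$, Eq. **S6** makes $w/L$ arbitrarily small as $\gamma\uparrow\gamma_*$, because $v(\gamma)\to\infty$. We may thus assume $(2\Lambda)^w\le n^{\varepsilon/2}$.

For $j_0\le j\le j_0+w$, put $H_j=2^{-j_0}n^{1-\varepsilon}\Lambda^{j-j_0}$. Then $Nn^{-\varepsilon}\le H_j\le Nn^{-\varepsilon/2}$. As long as $h_i\le H_i$ for $j_0\le i\le j$, we have $D_j\le3H_j$, and Lemma 6 applies. Hence whp there is a first $J\in(j_0,j_0+w]$ with $h_J>H_J$.

From now on, $m=2^J$ and $N=n/m$. Since $\sum_{i<J}D_i\le5H_{J-1}$, we have

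$$m\le n^{\gamma_*+\varepsilon/2},\qquad h_J\ge Nn^{-\varepsilon},\qquad\#\{\text{old atoms}\}\le h_J/(4K).$$

Call a clade $A$ *spoiled* if it contains at least $|A|/(Km)$ old atoms. The maximal spoiled clades are disjoint and cover at most $mh_J/4$ leaves. Thus at least $3h_J/4$ hot members of $\mathcal R_J$ have no spoiled ancestor. We call them *tagged*.

Let $\nu(A)$ be the number of atoms in $A$. Every ancestor $A$ of a tagged cluster has $\nu(A)\le2|A|/m$. If also $|A|\le Km$, then $A$ is *simple*, meaning a union of at most $K$ members of $\mathcal R_J$.

*Step 2: Most tagged clusters grow beyond size $Km$.* Put

$$b_*=x_*/\sqrt m,\qquad\tau_0=\lambda b_*^2/4\ge\eta_1\zeta/m,\qquad z_\pm=(2\log N\pm4\varepsilon L)^{1/2}.$$

Consider heights from $2\zeta/m$ down to $\tau_0$. A simple cluster is *unsafe* if $g_A(\tau)<z_-$ at some such height while it is present. A merge of two simple clusters is *exceptional* if its gap exceeds $z_+$. At most $2N$ simple clusters ever occur. By Eq. **S1**, whp there are at most $Nn^{-2\varepsilon+o(1)}$ exceptional merges.

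A minimal unsafe cluster starts with $g_A\ge z_-+1$. Indeed, members of $\mathcal R_J$ start with $g_A\ge(2-\eta)\zeta$, and $g_{A\cup B}\ge g_A+g_B$. Such a cluster is therefore present with $g_A\le z_-+1$ over a height interval of length at least $1/(Km)$. Apply Lemma 2(b) on a grid of $O(K\zeta)$ heights. It shows that there are at most $Nn^{-2\varepsilon+o(1)}$ minimal unsafe clusters.

Suppose that the ancestor at $\tau_0$ of a tagged cluster is simple and contains no unsafe cluster and no exceptional merge. We use the identity

$$g_{AB}^2=g_Ag_B+|A||B|\,\tau\lambda\,(b_A-b_B)^2 .$$

At each merge that built this ancestor from $\mathcal R_J$, we have $g_A,g_B\ge z_->0$. This forces $g_{AB}>0$, and by assumption $g_{AB}\le z_+$. Hence

$$(b_A-b_B)^2\le\frac{8\varepsilon L}{m^2\tau_0\lambda}\le\frac{2\varepsilon\,b_*^2}{\eta_1^2}.$$

There are fewer than $K$ such merges, so the ancestor has $|b|\ge b_*/2$. But then its value of $g$ at $\tau_0$ is at most zero, and it is unsafe. This is a contradiction.

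It follows that at most $KNn^{-2\varepsilon+o(1)}=o(h_J)$ tagged clusters have a simple ancestor at $\tau_0$. At least $h_J/2$ of them lie in clusters larger than $Km$ at that height.

*Step 3: The signal in these clusters overtakes the height.* Put $\Delta(A,\tau)=\tau|A|^2-\lambda S_A^2$. Then

$$\Delta(A\cup B,\tau)=\Delta(A,\tau)+\Delta(B,\tau)+2\sqrt{|A||B|}\,g_{AB}(\tau).$$

Define $\Gamma(A)=2\zeta|A|$ for atoms, and $\Gamma(A\cup B)=\Gamma(A)+\Gamma(B)+6\zeta\sqrt{|A||B|}$ along merges above them. All gaps are at most $3\zeta$. Hence $\Delta(A,\tau)\le\Gamma(A)$ for every clade $A$ that is a union of atoms and has formed by height $\tau\le\tau_0$.

We also have $\Gamma(A)\le9\zeta|A|\sqrt{\nu(A)}$. This follows by induction from the arithmetic–geometric mean inequality and

$$\big(\sqrt{\nu+\nu'}-\sqrt\nu\big)\big(\sqrt{\nu+\nu'}-\sqrt{\nu'}\big)\ge\frac{\nu\nu'}{4(\nu+\nu')}\ge\frac18\qquad(\nu,\nu'\ge1).$$

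Let $A\subseteq A'$ be ancestors of a tagged cluster, present at heights $\tau$ and $\tau'$, where $\tau'<\tau\le\tau_0$. Summing over the merges from $A$ to $A'$ gives

$$\Delta(A',\tau')\le\Delta(A,\tau')+\Gamma(A')-\Gamma(A)\le\Gamma(A')-(\tau-\tau')|A|^2 .$$

Dividing by $|A'|^2$ yields

$$\lambda b_{A'}^2-\tau'\ge(\tau-\tau')\frac{|A|^2}{|A'|^2}-\frac{13\zeta}{\sqrt{m|A'|}}.\tag{S8}$$

Set $\tau_{i+1}=\tau_i-\tau_0/(4(i+1)^2)$, so that all $\tau_i\ge\tau_0/2$. Take one of the tagged clusters obtained in Step 2, and let $A_i$ be its ancestor at $\tau_i$. There is a first $i\le\log_2n$ with $|A_{i+1}|\le2|A_i|$. For this $i$, we have $|A_{i+1}|\ge2^iKm$. If $K$ is large in terms of $\eta_1$, Eq. **S8** gives

$$\lambda b_{A_{i+1}}^2\ge\tau_{i+1}+\frac{\tau_0}{32(i+1)^2}.\tag{S9}$$

*Step 4: One of these clusters is large.* By the pigeonhole principle, there are an index $i$ and a sign with the following property. The clusters present at $\tau_{i+1}$ that have this sign and satisfy Eq. **S9** have total size $U\ge n^{1-\varepsilon}/(CL)$.

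Suppose that each has size below $U/3$. We can then divide them into two groups, each with at least $U/3$ leaves. Since whp $\|Z\|\le3\sqrt n$, the average similarity between the groups is at least

$$\tau_{i+1}+\frac{\tau_0}{32(i+1)^2}-\frac{9\sqrt n}{U}.$$

This exceeds $\tau_{i+1}$, because $m\le n^{1/2-4a}$ and $\varepsilon<a$. But all pairs present at $\tau_{i+1}$ have similarity at most $\tau_{i+1}$.

So one of the clusters has $|A|\ge U/3\ge n^{1-2\varepsilon}$. By Eq. **S9**, $b_A^2\ge b_*^2/8\ge1/m$. Therefore $x_A^2\ge U/(3m)\ge n^{2\kappa-2\varepsilon}$. As $\varepsilon$ can be arbitrarily small, Theorem 3 follows. ∎

### 6. Proofs of Theorem 1 and the Corollary

**Lower bound.** Let $P_s$ be the law of $Y$ given $s$, and let $P_0$ be the uniform law. If $c=\infty$, it suffices to note that $\chi^2(P_s,P_0)=(1+\delta^2)^n-1\to0$.

Let $c<\infty$. We may assume $\varepsilon<\gamma_*$. Take $\gamma=\gamma_*-\varepsilon$ and the atoms for $J=\lfloor\gamma\log_2n\rfloor$. For $\omega=(s,W)$, let $\mathcal G(\omega)$ be the product of the automorphism groups of the atoms, each viewed as a perfect rooted tree.

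The law of $\omega$ is invariant under relabeling the samples. Moreover, $\mathcal G(\pi\omega)=\mathcal G(\omega)$ for $\pi\in\mathcal G(\omega)$. Thus, for bounded $F$,

$$\sum_\pi\mathbf E\,\frac{\mathbb 1\{\pi\in\mathcal G(\omega)\}F(\pi\omega)}{|\mathcal G(\omega)|}=\sum_\pi\mathbf E\,\frac{\mathbb 1\{\pi^{-1}\in\mathcal G(\pi\omega)\}F(\pi\omega)}{|\mathcal G(\pi\omega)|}=\mathbf EF(\omega).$$

So applying a uniform $\pi\in\mathcal G(\omega)$ preserves the law of $\omega$. It also fixes the topology. Whp it fixes the recorded heights, since more than $\sqrt n+1$ clusters remain once all atoms have formed. It is therefore enough to show that $\bar P=\mathbf E_\pi P_{\pi s}$ is close to $P_0$ whenever Eq. **S7** holds.

The components of $\pi$ on different atoms are independent. Hence

$$1+\chi^2(\bar P,P_0)=\mathbf E_\pi\prod_i(1+\delta^2s_is_{\pi(i)})\le\prod_{\text{atoms }A}\mathbf E_\pi e^{\delta^2O_A},\qquad O_A=\sum_{i\in A}s_is_{\pi(i)}.$$

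Expand $s$ on $A$ in the orthonormal Haar basis of this perfect tree. The constant coefficient is $x_A$. The coefficient at an inner node $p$ whose children have scores $x,y$ is $d_p=(x-y)/\sqrt2$. All these coefficients are at most $L$ in absolute value. A uniform automorphism is generated by independent fair swaps from the root downward, so

$$O_A=x_A^2+\sum_p\pm\,d_p\,d_{\pi(p)},$$

where the summands are martingale differences. Thus $\mathbf E_\pi O_A\le L^2$ and $\mathbf E_\pi O_A^2\le|A|L^4$. Also $\delta^2|O_A|\le\delta^2\sqrt n\le1$. Using $e^t\le1+t+t^2$ for $|t|\le1$ and Eq. **S7**, we obtain

$$1+\chi^2(\bar P,P_0)\le\exp\{3\delta^2n^{1-\gamma}L^2+\delta^4nL^4\}\to1,$$

because $1-\gamma=2\kappa+\varepsilon$ and $\kappa\ge1/4$. The laws of $(T,Y)$ under the two hypotheses are therefore at total variation distance $o(1)$.

**Upper bound.** Under $\delta=0$, the responses are independent of $T$. Hoeffding's inequality over the fewer than $2n$ clades shows that the first part of Eq. **3** rejects with probability $o(1)$. Chebyshev's inequality does the same for the second part.

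If $c>c_1$, take the clade from Theorem 3 with $\varepsilon/2$ in place of $\varepsilon$. Given $(s,W)$, its standardized response sum has variance at most one and mean at least $n^{\varepsilon/2}$ in absolute value. The test thus rejects whp.

If $0<c\le c_1$, apply Lemma 4 with $j=0$ and small $\eta$. Together with Eq. **S2**, it shows that the sum of $s_is_j$ over the pairings of round 0 is whp at least a positive multiple of $n/L$. There are only $O(D_0)$ other cherries. Given $(s,W)$, the cherry statistic thus has variance at most $n/2$ and mean at least a positive multiple of $\delta^2n/L\ge n^{1/2+2\varepsilon}/L$. Again the test rejects whp. ∎

**Proof of the Corollary.** Rotate so that $\mathbf m$ lies along the first coordinate, and let $e_i$ be the noise in that coordinate. Then

$$W_{ij}=\lambda s_is_j+\frac{\|\mathbf m\|(s_ie_j+s_je_i)+e_ie_j}{\sqrt{d-1}}+\frac{(VV^\top)_{ij}}{\sqrt{d-1}},$$

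where $V$ is an independent $n\times(d-1)$ standard Gaussian matrix. When $d/n^3\to\infty$, the entries of the last term with $i<j$ are jointly within $o(1)$ in total variation of independent standard Gaussians (13, 14). The middle term has expected sum of squares $O(n^2/\sqrt d)\to0$. It therefore shifts that Gaussian law by $o(1)$ in total variation. Hence the law of $(s,W,Y)$ is within $o(1)$ of Model 1. ∎
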